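# Image Signature of Generic Piecewise Smooth Scenes: A Limit Law for the Importance of Phase

Claude

*Autonomous unpublished manuscript*

**Abstract**—The image signature keeps only the signs of the Discrete Cosine Transform. We determine what it computes on a noiseless piecewise smooth scene as the resolution tends to infinity. The scene must have a curved edge, and its edges must satisfy a nonresonance condition that holds almost surely after an arbitrarily small random warp. The saliency map then has an explicit limit. Between $2/\pi$ and $8/\pi^2$ of the reconstructed energy concentrates on the edges at pixel scale, and $2/\pi$ is best possible. Two such scenes have asymptotically equal signatures if and only if they have the same curved edges, with the same contrasts up to one positive factor. The method also explains the experiments of Oppenheim and Lim for these scenes. A phase-only image puts at least $\pi/4$ of its energy on the edges. An image with the phase of one scene and the magnitude of another puts at least $\pi^2/16$ of its gradient energy on the edges of the first and none on those of the second. This last result assumes that the two edge sets are jointly nonresonant and meet in finitely many points, and that the second is curved almost everywhere.

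**Index Terms**—Saliency, Fourier phase, sign function, edges, equidistribution, Khintchine inequality.

## 1 Introduction

An image remains recognizable when its Fourier magnitude is erased, or even replaced by that of another image [2]. Hou, Harel, and Koch [1] turned this observation into a saliency algorithm. They form

$$\bar{\mathbf x}=\mathrm{IDCT}[\mathrm{sign}(\mathrm{DCT}(\mathbf x))],$$

square it, and blur it. Their analysis concerns a sparse foreground with independent Gaussian pixels, on a background with few nonzero DCT coefficients. Pictures of solid objects generally have neither property. What does the algorithm compute on such a picture, and what does the signature retain?

We answer both questions, in the limit of high resolution, for piecewise smooth scenes that have a curved edge and a generic edge set. The scene is deterministic. It may contain shading, occlusions, corners, and any finite number of objects.

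In Section 2, we show that the edge points of such a scene act on its spectrum as independent oscillators. This gives the limit of the saliency map (Theorem 1). In an $N\times N$ image, $O_\delta(N)$ pixels along the edges carry at least $2/\pi-\delta$ of the energy. Away from the edges, the energy lies on *ghosts*, located at integer combinations of edge points. We then prove that ghosts can always be told from true edges. It follows that one bit per pixel determines all curved edges and their relative contrasts, even if a vanishing fraction of the bits is altered (Theorem 2).

In Section 3, we apply the same analysis to the phase-only image (Theorem 3) and to the exchange of phase and magnitude between two scenes (Theorem 4).

### 1.1 Related Work

The closest result is Proposition 2 of [1], where $\sqrt{2/\pi}$ appears as an expected ratio of norms for a Gaussian foreground without background. Earlier spectral saliency methods appear in [3], [4], and their tendency to highlight boundaries is discussed in [5]. Phase dominance has been studied through mean square error [6] and, recently, inside neural networks [7]. Phase congruency [8] and wavelet signs [9] detect singularities from *local* phase, which is a different quantity. Uniqueness theorems for Fourier phase or sign [10], [11] use exact phases or signs on a continuum. One-bit compressed sensing treats sparse vectors, typically with random measurements [12], [13]. We know of no earlier limit law or resolution-independent edge bound for the global phase of piecewise smooth images.

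Several ideas below are borrowed. Crystallographers treat the phases of point atoms as independent, and they have long analyzed the true and false peaks of phase-only and exchanged syntheses [14]. Stationary phase expansions for domains are classical [15], and Bleher [16] combined them with equidistribution to study lattice points. The use of a Khintchine inequality to bound first-order Fourier weight comes from the theory of Boolean threshold functions. Proposition 4 is a circular analogue of the influence bound in that theory [17].

## 2 Image Signature of a Scene

### 2.1 Preliminaries

**Scenes.** Let $Q=[0,1]^2$. An *edge set* $\Gamma\subset Q$ is a finite union of compact, simple, regular $C^\infty$ arcs that meet only at endpoints. We subdivide the arcs so that the normals of each lie in an angle smaller than $\pi$. A *scene* on $\Gamma$ is a finite sum

$$u=\sum_i u_i\mathbf 1_{\Omega_i},$$

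where the $u_i\in C^\infty(\mathbb R^2)$ are real and the $\Omega_i\subset Q$ are Jordan domains bounded by arcs of $\Gamma$. The sides of $Q$ may be among the arcs.

Let $\kappa(y)\ge0$ be the curvature at $y\in\Gamma$ and let $\nu$ be a unit normal there. The *contrast* is the vector $J(y)=[u(y+0\nu)-u(y-0\nu)]\nu$. The *curved edges* $\Gamma^*(u)$ consist of the points, other than endpoints, where $\kappa\ne0$ and $J\ne0$.

The image $\mathbf x_N[p]$, for $p\in\{0,\dots,N-1\}^2$, is the average of $u$ over the pixel of side $1/N$ centered at $t_p=(p+(\frac12,\frac12))/N$. Using the orthonormal DCT-II, put

$$\mu_N=N^{-2}\sum_p\bar{\mathbf x}_N[p]^2\,\delta_{t_p}.$$

The saliency map of [1] is a Gaussian blur of $\mu_N$. Given measures $\nu_N$ with total masses $|\nu_N|$, we say that a closed set $K$ *receives the share* $m$ if

$$\lim_{\rho\to\infty}\limsup_{N\to\infty}\left|\frac{\nu_N\{t:\operatorname{dist}(t,K)\le\rho/N\}}{|\nu_N|}-m\right|=0 .$$

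Thus a share counts only energy that stays within a bounded number of pixels of $K$.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $e(t)$, $\hat u(q)$ | $\exp(2\pi it)$, and $\int u(t)e(-q\cdot t)\,dt$ |
| $P$, $\mathcal G$ | $2$ and $\{I,\mathrm{diag}(1,-1)\}$ for the DCT; $1$ and $\{I\}$ for the DFT |
| $B$, $\Lambda_N$ | $[-\frac12,\frac12)^2$, and $B\cap(PN)^{-1}\mathbb Z^2$ |
| $E_N$ | The average over $\xi\in\Lambda_N$ |
| $\mathbb T_P$ | The torus $\mathbb R^2/P\mathbb Z^2$ |
| $\mathrm{fold}(t)$ | $(\operatorname{dist}(t_1,2\mathbb Z),\operatorname{dist}(t_2,2\mathbb Z))$ |
| $\tilde\Gamma\subset\mathbb T_P$ | $\mathrm{fold}^{-1}(\Gamma)$ for the DCT; $\Gamma$ modulo $\mathbb Z^2$ for the DFT |

**Transforms.** We treat the DCT and the DFT together. Define

$$Y(\xi)=N^{-1/2}\sum_{\varepsilon\in\mathcal G}\sum_p\mathbf x_N[p]\,e(-N\varepsilon\xi\cdot t_p),\qquad \xi\in\Lambda_N .$$

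For $s:\Lambda_N\to\mathbb C$, define its synthesis and its energy measure by

$$\check s(t)=\frac1{PN}\sum_{\xi\in\Lambda_N}s(\xi)e(N\xi\cdot t),\qquad \mathcal E[s]=\frac1{(PN)^2}\sum_t|\check s(t)|^2\delta_t ,$$

where $t$ runs over the pixel centers of $\mathbb T_P$. Synthesis is unitary, so $\mathcal E[s]$ has mass $E_N|s|^2$.

In the DCT case, $\operatorname{Re}Y$ is even in each variable, and

$$\operatorname{Re}Y(k/2N)=N^{1/2}\,\mathrm{DCT}(\mathbf x_N)[k],\qquad 1\le k_1,k_2<N. \tag{1}$$

Only $O(N)$ frequencies lie on the axes. Hence $\mu_N$ and the folded measure $\mathcal E[\mathrm{sign}\operatorname{Re}Y]$ differ by $o(1)$ in total variation.

**Channels.** Let $\gamma_1,\gamma_2,\dots$ be the components of the set of non-endpoints of $\Gamma$ with $\kappa\neq0$. A *channel* is a triple $\alpha=(\varepsilon,l,j)$, with $\varepsilon\in\mathcal G$ and $l\in\mathbb Z^2$. The index $l$ accounts for aliasing. The channel is *active* at $\xi$ if $\eta_\alpha=\varepsilon\xi+l$ is a nonzero normal to $\gamma_j$ at some point $y_\alpha(\xi)$. That point is then unique. Set

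$$z_\alpha=\varepsilon y_\alpha,\qquad a_\alpha=\frac{w_l(\varepsilon\xi)\;\eta_\alpha\cdot J(y_\alpha)}{2\pi|\eta_\alpha|^{5/2}\kappa(y_\alpha)^{1/2}},\qquad w_l(\xi)=\prod_{i=1}^2\frac{\sin\pi\xi_i}{\pi(\xi_i+l_i)}, \tag{2}$$

with $a_\alpha=0$ for inactive channels. Note that $\sum_lw_l^2=1$.

Call a direction *exceptional* if it is normal to an arc at an endpoint or at a zero of $\kappa$. By Sard's theorem, these directions form a closed null set. Any other direction is normal at only finitely many points.

The normal angle satisfies $d\theta=\kappa\,ds$, so polar coordinates give

$$\int_B\sum_{\alpha:\,l\ne0}a_\alpha^2\,d\xi\le C\int_\Gamma|J|^2ds .$$

Thus $a(\xi)\in\ell^2$ for almost every $\xi$. The directions of $\xi+l$ are dense, so the points $y_\alpha(\xi)$ are dense in each $\gamma_j$. In particular, $a(\xi)\ne0$ almost everywhere if $u$ has a curved edge.

Below, $n$ denotes a finitely supported integer vector indexed by the active channels, and $1_\alpha$ denotes a coordinate vector. We write $z_n=\sum n_\alpha z_\alpha$. The point $z_n$ is a *ghost* if $\|n\|_1\ge2$.

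**Definition.** An edge set is *generic* if, for both transforms and almost every $\xi$:

- (G1) $z_n\notin\mathbb Z^2$ for every $n\ne0$;
- (G2) no ghost lies in $\tilde\Gamma$.

These conditions involve only the geometry of the edges. To show that they are typical, list the monomial vector fields on $\mathbb R^2$ as $V_1,V_2,\dots$, and put

$$\Phi_\tau(t)=t+t_1(1-t_1)t_2(1-t_2)\sum_m\tau_mV_m(t).$$

Let the $\tau_m$ be independent and uniform on $[-\delta_m,\delta_m]$. If the $\delta_m>0$ are small enough, every $\Phi_\tau$ is a diffeomorphism of $Q$ within a prescribed $C^\infty$ neighborhood of the identity.

**Proposition 1 (Almost every warp is generic).** *For every edge set $\Gamma$, the set $\Phi_\tau(\Gamma)$ is almost surely generic.*

**Proof.** For almost every $\xi$, the vectors $\varepsilon\xi+l$ are pairwise nonparallel and none is parallel to an axis. Fix such a $\xi$ and finitely many of these vectors. Work in the open set of $\tau$ where none of them is exceptional.

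Locally in $\tau$, the corresponding points $y_\alpha$ form finitely many continuous branches with continuous partial derivatives. The points are distinct. They lie in the interior of $Q$, since an arc that touches $\partial Q$ at a non-endpoint has its normal there along an axis.

By Hermite interpolation, a variation of finitely many $\tau_m$ can produce a velocity field with prescribed values and zero derivatives at finitely many interior points. Take these points to be the preimages of the $y_\alpha$. The equation that makes $\eta_\alpha$ normal to the arc is then unchanged to first order. Hence each $y_\alpha$ moves with its prescribed velocity.

It follows that any nontrivial integer combination of the first coordinates of the $y_\alpha$ has a nonzero partial derivative at every $\tau$. By Fubini's theorem and a countable covering, its level sets are null. So it is almost surely not an integer, and the same holds for second coordinates. This gives (G1). It also shows that a ghost, once folded or reduced into $Q$, almost surely avoids $\partial Q$ and the points $y_\alpha$ from which it is formed.

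Suppose that such a ghost lies on a warped arc. Choose a velocity field that moves the arc normally at that point and keeps the $y_\alpha$ at rest. The signed distance from the ghost to the arc, prolonged slightly if necessary, then has a nonzero derivative. This event is therefore null too, which gives (G2).

There are countably many cases. For each $\tau$, the $\xi$ that produce an exceptional direction form a null set. Fubini's theorem in $(\xi,\tau)$ completes the proof. □

### 2.2 Edges Act as Independent Oscillators

To compare different edge sets, we also allow $(\gamma_j)$ to be any countable family of disjoint open subarcs of the components defined above. Such a family inherits (G1). It *carries* a scene $u$ if each $\gamma_j$ lies inside an arc of the edge set of $u$, and the family covers $\Gamma^*(u)$ up to zero length. The original family carries every scene on $\Gamma$.

For an active channel, let $h_\alpha=\eta_\alpha\cdot y_\alpha$. Since $\eta_\alpha$ is normal to the arc,

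$$\nabla_\xi h_\alpha=z_\alpha. \tag{3}$$

Let $\sigma_\alpha=\pm1$ be the sign of the inner product of $\eta_\alpha$ with the curvature vector at $y_\alpha$, and set

$$\zeta_\alpha^N(\xi)=-i\exp(-i\pi\sigma_\alpha/4)\,e(-Nh_\alpha(\xi)).$$

For inactive channels, let the $\zeta_\alpha^N$ be independent uniform points of the unit circle. Finally, let $\zeta_\alpha=\exp(i\phi_\alpha)$ with independent uniform angles $\phi_\alpha$, and put

$$Z=\sum_\alpha a_\alpha(\xi)\zeta_\alpha,\qquad \zeta^n=\prod_\alpha\zeta_\alpha^{n_\alpha}.$$

**Proposition 2 (Edge points have independent phases).** *Let a family satisfying (G1) carry $u$, and draw $\xi$ uniformly from $\Lambda_N$. Then $(\xi,\zeta^N,Y)$ converges in distribution to $(\xi,\zeta,Z)$, where the limiting $\xi$ is uniform on $B$ and independent of $\zeta$. The convergence holds jointly for finitely many scenes carried by the same family.*

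**Proof.** First, we show that $(\xi,\zeta^N)$ converges. For a fixed $n\ne0$, let $O_n$ be the open subset of $B$ where all its channels are active. Its boundary lies in finitely many lines. Where a channel of $n$ is inactive, $(\zeta^N)^n$ has mean zero. It therefore suffices to prove that $E_N[\chi\,(\zeta^N)^n]\to0$ for $\chi\in C_c^\infty(O_n)$.

By (3), shifting $\xi$ by $r/PN$ multiplies $(\zeta^N)^n$ by $e(-r\cdot z_n/P)+O(|r|^2/N)$. Averaging over the shifts $r\in\{1,\dots,R\}^2$ gives

$$\limsup_N\big|E_N[\chi\,(\zeta^N)^n]\big|\le\int|\chi|\,\Big|R^{-2}\sum_re(-r\cdot z_n/P)\Big|\,d\xi .$$

By (G1) and dominated convergence, the right side tends to zero as $R\to\infty$.

Next, we approximate $Y$. Expanding $u$ in a Fourier series of period $2$ and averaging over pixels gives

$$Y(\xi)=N^{3/2}\sum_{\varepsilon,l}w_l(\varepsilon\xi)\,\hat u\big(N(\varepsilon\xi+l)\big). \tag{4}$$

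A scene satisfies $\|u(\cdot+h)-u\|_2^2\le C|h|$. Parseval's identity, applied on dyadic annuli, gives

$$\sum_{q\in\frac12\mathbb Z^2,\ |q|\ge R}|\hat u(q)|^2\le C/R .$$

By Cauchy–Schwarz, the part of (4) with $\|l\|_\infty>L$ has mean square at most $CN^3N^{-2}(LN)^{-1}=C/L$.

For the other terms, use the identity $\nabla u=\sum_i(\nabla u_i)\mathbf 1_{\Omega_i}+J\,ds$. It shows that the transform of any scene is $O(1/|q|)$. Applying this bound to the first term of the identity gives

$$\hat u(q)=\frac1{2\pi i|q|^2}\int_\Gamma(q\cdot J)\,e(-q\cdot y)\,ds+O(|q|^{-2}). \tag{5}$$

Now apply stationary phase [18, Ch. VIII]. Each point with normal $q$ contributes

$$(q\cdot J)(|q|\kappa)^{-1/2}\exp(-i\pi\sigma/4)\,e(-q\cdot y)$$

to the integral. The remainder is $O(1)$, uniformly on compact sets of nonexceptional directions.

Fix $(\varepsilon,l)$, and discard a small neighborhood of the closed null set of $\xi$ where $\varepsilon\xi+l$ is zero or exceptional. On the rest, the $(\varepsilon,l)$ term of (4) is a sum over stationary points, plus $O(N^{-1/2})$. The points in $\gamma_1,\dots,\gamma_M$ contribute exactly their terms $a_\alpha\zeta_\alpha^N$.

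The moduli of the other contributions have a sum that does not depend on $N$. This sum is upper semicontinuous in $\xi$, because the $\gamma_j$ are open. It decreases to zero almost everywhere as $M\to\infty$, because a set of zero length has a null set of normals. Its superlevel sets are closed, so the upper limit of their proportion in $\Lambda_N$ is at most their measure.

Consequently, for any $\delta>0$, there are finite sets $\mathcal A$, containing any prescribed finite set of channels, such that

$$\limsup_N\mathbb P\Big(\Big|Y-\sum_{\alpha\in\mathcal A}a_\alpha\zeta_\alpha^N\Big|>\delta\Big)<\delta .$$

Each $a_\alpha$ is continuous almost everywhere, so these finite sums converge jointly with $(\xi,\zeta^N)$. Their limits tend to $Z$ in probability as $\mathcal A$ increases. This proves the claim, and the same approximation applies to several scenes at once. □

**Proposition 3 (Each harmonic has a location).** *Assume (G1). Let $s_N:\Lambda_N\to\mathbb C$ have uniformly integrable squares. Suppose that $(\xi,\zeta^N,s_N)$ converges in distribution to $(\xi,\zeta,\Psi(\xi,\zeta))$, where $\Psi$ depends only on $\xi$ and the active phases. Put $b_n(\xi)=E[\Psi\zeta^{-n}\mid\xi]$. Then, weakly on $\mathbb T_P$,*

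$$\mathcal E[s_N]\to\mathcal E=\int_B\sum_n|b_n(\xi)|^2\,\delta_{z_n(\xi)}\,d\xi. \tag{6}$$

*Further, let $K$ be closed, and let $\mathcal N$ be a set of vectors $\pm1_\alpha$ whose arcs $\pm\varepsilon\gamma_j$ lie in $K$. If $\mathcal E\ne0$ and $\mathcal E(K)=\sum_{n\in\mathcal N}\int|b_n|^2$, then $K$ receives the share $\mathcal E(K)/|\mathcal E|$.*

**Proof.** Consider $T_n=\chi_n\,(\zeta^N)^n$ with $\chi_n\in C_c^\infty(O_n)$. We claim that, for smooth $d$ on $\mathbb T_P$,

$$d\,\check T_n=\big(d(z_n)T_n\big)^{\vee}+O(1/N) \tag{7}$$

in root mean square over the pixels.

Expand $d=\sum_rd_re(r\cdot t/P)$. For $|r|\le cN$ with $c$ small, multiplying $\check T_n$ by $e(r\cdot t/P)$ replaces $T_n(\xi)$ by $T_n(\xi-r/PN)$. By (3), this equals

$$T_n(\xi)\,e(r\cdot z_n/P)+O\big((1+|r|^2)/N\big).$$

Summing against the rapidly decreasing $d_r$ proves (7), as the terms with $|r|>cN$ contribute $O(1/N)$.

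Choose the $\chi_n$, only finitely many of them nonzero, so that $\sum_n\int|b_n-\chi_n|^2<\delta^2$. Let $T=\sum T_n$. By uniform integrability, $\lim E_N|s_N-T|^2<\delta^2$. By (7) and the first part of the proof of Proposition 2, the integral of $d$ against $\mathcal E[T]$ is

$$\sum_{n,n'}E_N\big[d(z_n)\chi_n\overline{\chi_{n'}}\,(\zeta^N)^{n-n'}\big]+O(1/N)\longrightarrow\sum_n\int|\chi_n|^2d(z_n)\,d\xi .$$

By Cauchy–Schwarz, replacing $T$ by $s_N$ and $\chi_n$ by $b_n$ changes these measures by $O(\delta)$ in total variation. This proves (6).

Weak convergence gives the upper bound on the share. For the lower bound, let $T'=\sum_{n\in\mathcal N}T_n$. Split its terms by a partition of unity so that each $z_n(\operatorname{supp}\chi_n)$ lies in a short compact subarc of $K$.

For such a term, take a smooth cutoff $\psi$ equal to one near this subarc and supported close to it. Let $d_1=1-\psi$, and let $d_2$ be $\psi$ times the signed distance to the arc. Both vanish at $z_n$, and $|d_1|+|d_2|\ge c\operatorname{dist}(\cdot,K)$. By (7), $\operatorname{dist}(\cdot,K)\check T'$ has root mean square $O(1/N)$. Therefore

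$$\limsup_N\ \mathcal E[s_N]\{\operatorname{dist}(\cdot,K)>\rho/N\}^{1/2}\le\Big(\sum_{n\notin\mathcal N}\int|b_n|^2+\delta^2\Big)^{1/2}+\frac{C_\delta}\rho .$$

Let $\rho\to\infty$ and then $\delta\to0$, and subtract from the total mass. □

### 2.3 Image Signature: Edge Properties

For the rest of Section 2, the transform is the DCT. Expectations are taken over the phases at fixed $\xi$. Define

$$c_n(\xi)=E\Big[\mathrm{sign}\Big(\sum_\alpha a_\alpha\cos\phi_\alpha\Big)\cos(n\cdot\phi)\Big],\qquad c_\alpha=c_{1_\alpha}.$$

These are the Fourier coefficients of $\mathrm{sign}\operatorname{Re}Z$. We have $c_0=0$ and $c_{-n}=c_n$. Also, $c_n=0$ if $n$ involves a channel with $a_\alpha=0$.

**Proposition 4 (A ghost is fainter than each of its parents).** *Let $a_\alpha\ne0$. Then $c_\alpha\ne0$, and $|c_n|<|c_\alpha|$ whenever $n_\alpha\ne0$ and $n\ne\pm1_\alpha$.*

**Proof.** Write $\operatorname{Re}Z=a_\alpha\cos\phi_\alpha+S$, and condition on the other phases. For $\phi_\alpha\in[-\pi,\pi]$, the sign of $\operatorname{Re}Z$ agrees with that of $a_\alpha$ on an interval $|\phi_\alpha|<\beta$. Here $\beta\in[0,\pi]$, and $0<\beta<\pi$ exactly when $|S|<|a_\alpha|$. This event has positive probability: make finitely many cosines small and bound the remaining sum by Chebyshev's inequality.

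Let $n'=n-n_\alpha1_\alpha$. Integrating over $\phi_\alpha$ gives

$$|c_n|=\frac2\pi\left|E\Big[\frac{\sin n_\alpha\beta}{n_\alpha}\cos(n'\cdot\phi)\Big]\right|,\qquad |c_\alpha|=\frac2\pi E\sin\beta>0. \tag{8}$$

For $0<\beta<\pi$, we have $|\sin m\beta|\le|m|\sin\beta$, strictly if $|m|\ge2$. If $n'\ne0$, then $|\cos(n'\cdot\phi)|<1$ almost surely. One of these two strict inequalities applies. □

We will use Sawa's sharp Khintchine inequality [19]. For independent uniform points $\zeta_\alpha$ of the unit circle and any $a\in\ell^2$,

$$E\Big|\sum a_\alpha\zeta_\alpha\Big|\ge\frac{\sqrt\pi}2\|a\|. \tag{9}$$

**Theorem 1 (Signature concentrates on edges).** *Let $u$ be a scene with a curved edge, on a generic edge set $\Gamma$.*

1. *The measures $\mu_N$ converge weakly to the probability measure*
$$\mu=\int_B\sum_nc_n(\xi)^2\,\delta_{\mathrm{fold}(z_n(\xi))}\,d\xi .$$
2. *The set $\Gamma$ receives the share*
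$$W=\mu(\Gamma)=2\int_B\sum_\alpha c_\alpha^2\,d\xi,\qquad\text{and}\qquad\frac2\pi\le W\le\frac8{\pi^2}.$$
*All of this mass lies on $\Gamma^*(u)$, and every subarc of $\Gamma^*(u)$ has positive mass.*
3. *At any $\xi$ with $a\neq0$ and $\max|a_\alpha|\le\delta\|a\|$,*
$$\sum_\alpha\Big(c_\alpha-\frac{a_\alpha}{\sqrt\pi\,\|a\|}\Big)^2\le C\delta, \tag{10}$$
*where $C$ is absolute. The lower bound $2/\pi$ cannot be improved.*

**Proof.** For almost every $\xi$, the variable $\operatorname{Re}Z$ has no atom. By Proposition 2, we may apply Proposition 3 to $s_N=\mathrm{sign}\operatorname{Re}Y$. Folding gives the first claim.

By (G2), only the terms $n=\pm1_\alpha$ put mass on $\Gamma$, and they fold to $y_\alpha$. Proposition 3 then gives the share $W$. When $\xi_1\xi_2\ne0$, we have $a_\alpha\ne0$ exactly when $y_\alpha\in\Gamma^*(u)$. Proposition 4 therefore gives the statements about $\Gamma^*(u)$.

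To bound $W$, let $c=(c_\alpha)_\alpha$. For real $b\in\ell^2$, rotation invariance gives

$$E\Big|\sum b_\alpha\cos\phi_\alpha\Big|=\frac2\pi E\Big|\sum b_\alpha\zeta_\alpha\Big| .$$

Taking $b=a$ and using (9),

$$\langle a,c\rangle=E|\operatorname{Re}Z|\ge\|a\|/\sqrt\pi, \tag{11}$$

so $\|c\|^2\ge1/\pi$. Taking $b=c/\|c\|$,

$$\|c\|=E\Big[\mathrm{sign}(\operatorname{Re}Z)\sum b_\alpha\cos\phi_\alpha\Big]\le E\Big|\sum b_\alpha\cos\phi_\alpha\Big|\le\frac2\pi. \tag{12}$$

Integrating over $B$ proves the second claim.

For the third claim, we use the Berry–Esseen theorem. If $\|b\|=1$, then $\sqrt2\sum b_\alpha\cos\phi_\alpha$ is within $O(\max|b_\alpha|)$ of a standard Gaussian, in both Kolmogorov and Wasserstein distance. By (8),

$$|c_\alpha|\le\mathbb P\big(|\operatorname{Re}Z|\le2\delta\|a\|\big)=O(\delta).$$

The entries of $c/\|c\|$ are therefore $O(\delta)$, and (12) improves to $\|c\|\le1/\sqrt\pi+O(\delta)$. Expanding the square and using (11) gives (10).

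Finally, take $m$ disjoint congruent discs of unit contrast. By Proposition 1, we can warp them into generic position while keeping all curvatures within a factor of two of each other. For almost every $\xi$, each $(\varepsilon,l)$ then has $2m$ active channels whose values $a_\alpha^2$ are within a factor of two. Hence $\max a_\alpha^2\le\|a\|^2/m$, and $W\le2/\pi+O(m^{-1/2})$. □

Equation (10) describes the algorithm in clutter. Each frequency has the same amount of saliency to distribute among edge points, and it divides this amount approximately in the ratios $a_\alpha^2/\sum_\beta a_\beta^2$. Edge points with a common orientation therefore compete with each other.

The next result extends the background suppression of [1] to backgrounds that need not be spectrally sparse.

**Proposition 5 (Signature ignores shading and straight edges).** *Let $u$ be as in Theorem 1. Add to $\mathbf x_N$ the image of any fixed scene without curved edges, any image with $o(N^2)$ nonzero DCT coefficients, and any image of squared norm $o(N)$. Then only $o(N^2)$ bits of the signature change, and $\mu$ and $W$ are unchanged.*

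**Proof.** Each addition changes (1) by a quantity that tends to zero in probability. For the first, apply Proposition 2 with the empty family. For the second, the change is zero with probability tending to one. For the third, Parseval's identity gives mean square $o(1)$.

The limit of $\operatorname{Re}Y$ has no atom at zero, so only $o(N^2)$ signs change. By unitarity, $\mu_N$ changes by $o(1)$ in total variation. □

Thus one generic curved object, however faint, eventually controls the signature in front of any fixed polygonal background.

### 2.4 Hamming Distance Identifies the Curved Edges

Let $D_N(u,u')$ be the Hamming distance between the signatures of two scenes at resolution $N$. Under an independence assumption, [1] relates this distance to the angle between the images. That relation cannot hold for all scenes: adding a large constant to both images makes their angle small and changes at most one bit of each signature. The relevant angle is the one between the vectors (2).

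**Proposition 6 (Limit of the Hamming distance).** *Let $u$ and $u'$ each have a curved edge, and let one family satisfying (G1) carry both. Let $\theta(\xi)\in[0,\pi]$ be the angle between $a(\xi)$ and $a'(\xi)$. Then*

$$\lim_{N\to\infty}\frac{D_N(u,u')}{N^2}=\frac1\pi\int_BE\Big|\arg\frac{Z'}Z\Big|\,d\xi\ \ge\ \frac1{96\pi^2}\int_B\theta(\xi)\,d\xi. \tag{13}$$

**Proof.** By Proposition 2, the limit is the probability that $\operatorname{Re}Z$ and $\operatorname{Re}Z'$ have opposite signs. Rotating all phases by a common uniform angle gives the equality.

For the inequality, fix $\xi$ and normalize $a$ and $a'$ to unit length. Write $a'=a\cos\theta+b\sin\theta$, with $b$ a real unit vector orthogonal to $a$. Let $Z_b=\sum b_\alpha\zeta_\alpha$ and

$$V=\operatorname{Im}(Z_b\overline Z)=\sum_{\alpha<\beta}(b_\alpha a_\beta-b_\beta a_\alpha)\sin(\phi_\alpha-\phi_\beta).$$

Then $EV^2=\frac12$, and

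$$|\arg(Z'/Z)|\ge\sin\theta\,\frac{|V|}{|Z||Z'|}.$$

Expanding the power shows that $E|Z|^8\le4!$, and likewise for $Z'$ and $Z_b$. Since $|V|\le|Z||Z_b|$, the Cauchy–Schwarz and Hölder inequalities give

$$\frac14\le E\frac{|V|}{|Z||Z'|}\cdot E\big[|V|^3|Z||Z'|\big]\le24\,E\frac{|V|}{|Z||Z'|}.$$

The probability of opposite signs is therefore at least $\sin\theta/(96\pi)$. For fixed $a$ and $b$, the event of opposite signs increases with $\theta\in[0,\pi]$. The bound now follows from $\sin\min(\theta,\pi/2)\ge\theta/\pi$. □

In the following theorem, no relation between the two edge sets is assumed. In particular, one could consist of ghosts of the other.

**Theorem 2 (Signature determines edges and contrasts).** *Let $u$ and $u'$ each have a curved edge and a generic edge set. The following are equivalent.*

1. $\liminf D_N(u,u')/N^2=0$.
2. $\lim D_N(u,u')/N^2=0$.
3. *The sets $\Gamma^*(u)$ and $\Gamma^*(u')$ agree up to zero length, and $J'=\lambda J$ on their intersection for one constant $\lambda>0$.*

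**Proof.** Assume the first statement. On $\mathbb T_2$, define

$$m_\xi=\sum_nc_n(\xi)^2\delta_{z_n(\xi)},$$

and define $m'_\xi$ in the same way from $u'$. Along a subsequence, the two signatures differ by $o(1)$ in mean square. Multiply each by a continuous function $\chi(\xi)$ and apply Proposition 3. This gives

$$\int|\chi|^2m_\xi\,d\xi=\int|\chi|^2m'_\xi\,d\xi .$$

Since $\chi$ is arbitrary, $m_\xi=m'_\xi$ for almost every $\xi$.

By (G1), the points $z_n$ are distinct in $\mathbb T_2$. We claim that the points $\pm z_\alpha$ with $a_\alpha\ne0$ are exactly *the atoms of $m_\xi$ that lie outside the subgroup generated by the strictly heavier atoms*.

Indeed, by Proposition 4, a ghost is an integer combination of strictly heavier atoms. On the other hand, every atom heavier than $\pm z_\alpha$ has $n_\alpha=0$. By (G1), such atoms cannot generate $\pm z_\alpha$. This proves the claim.

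This description uses only $m_\xi$. After folding, it gives

$$\{y_\alpha(\xi):a_\alpha\ne0\}=\{y'_\beta(\xi):a'_\beta\ne0\}\quad\text{for almost every }\xi. \tag{14}$$

A subset of $\Gamma^*(u)$ of positive length has a set of normals of positive measure. It therefore contains some $y_\alpha(\xi)$ with $a_\alpha\neq0$ for a set of $\xi$ of positive measure. By (14) and symmetry, $\Gamma^*(u)$ and $\Gamma^*(u')$ agree up to zero length.

Let $\Gamma^\circ$ be their intersection. Near a point of $\Gamma^\circ$, each edge set is a single arc, and almost every point of that arc belongs to the other edge set. Both edge sets are closed, so they coincide near the point. The components of $\Gamma^\circ$ thus form a family that satisfies (G1) and carries both scenes.

By (13), $\theta=0$ almost everywhere. Choose one such $\xi$ with $\xi_1\xi_2\ne0$. Then $a'(\xi)=\lambda a(\xi)$ for some $\lambda>0$. By (2), $J'=\lambda J$ at every $y_\alpha(\xi)$. These points are dense in $\Gamma^\circ$, so continuity gives the third statement.

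Conversely, under the third statement, the same family carries both scenes and $Z'=\lambda Z$. Equation (13) gives the second statement, which implies the first. □

Suppose in addition that both scenes are piecewise constant and that their edges inside $Q$ are curved almost everywhere. Their gradients in the open square are then $J\,ds$ and $J'\,ds$, so the third statement says that $u'=\lambda u+\text{constant}$ on $Q$. For such scenes, the signature loses only brightness and overall contrast.

Genericity cannot be omitted. Let $f$ be a small generic object near the center of $Q$, let $h=(\frac14,0)$, and put

$$u=3f+f(\cdot-h)+f(\cdot+h).$$

When $4$ divides $N$, the DCT of $u$ is that of $f$ multiplied by $3+2\cos(\pi k_1/4)>0$. The two signatures are equal, although $u$ has two more objects.

## 3 The Oppenheim–Lim Experiments

We now use the DFT, and measure distances on $\mathbb T_1$. The usual DFT differs from $Y$ only by a normalization and a fixed half-pixel phase factor, which synthesis removes. We set $Y/|Y|=0$ where $Y=0$.

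### 3.1 Discarding the Magnitude

The *phase-only image* is the synthesis of $Y/|Y|$.

**Theorem 3 (Phase retains edges).** *Let $u$ have a curved edge and a generic edge set $\Gamma$. The energy measure of its phase-only image converges to (6) with $\Psi=Z/|Z|$, and $\Gamma$ receives a share of at least $\pi/4$.*

**Proof.** Since $Z\ne0$ almost surely, Propositions 2 and 3 apply. A common rotation of the phases shows that $b_n=0$ unless $\sum n_\alpha=1$. By (G2), the share of $\Gamma$ is $\int\sum_\alpha|b_{1_\alpha}|^2d\xi$. Now $\sum_\alpha a_\alpha b_{1_\alpha}=E|Z|$, so (9) and Cauchy–Schwarz give

$$\sum_\alpha|b_{1_\alpha}|^2\ge\pi/4. \tag{15}$$

Integrating over $B$ completes the proof. □

### 3.2 Exchanging the Magnitude

The *hybrid* of two scenes $u$ and $v$ is the synthesis of $|Y^v|\,Y^u/|Y^u|$. It has the power spectrum of $v$, so its energy lies mostly at low frequencies. To locate its edges, we use its *gradient energy*. This measure assigns to each pixel the sum of the squared cyclic forward differences in the two coordinate directions.

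**Theorem 4 (Edges follow the phase).** *Let $u$ and $v$ each have a curved edge. Suppose that their edge sets $\Gamma_u$ and $\Gamma_v$ have finitely many common points, that $\Gamma_u\cup\Gamma_v$ is generic, and that $\kappa\ne0$ almost everywhere on $\Gamma_v$. Then the normalized gradient energy of the hybrid converges weakly. The set $\Gamma_u$ receives a share of at least $\pi^2/16\approx0.617$, and $\Gamma_v$ receives the share zero.*

**Proof.** The gradient energy is proportional to $\mathcal E[s^1]+\mathcal E[s^2]$, where

$$s^i=(e(\xi_i)-1)\,|Y^v|\,\frac{Y^u}{|Y^u|}.$$

Put $\omega(\xi)=\sum_i|e(\xi_i)-1|^2$. We first prove that $\omega|Y^v|^2$ is uniformly integrable.

The endpoints and the zeros of curvature form a compact subset of $\Gamma_v$ of zero length. Given $\delta>0$, choose a smooth $0\le\psi\le1$ that equals one near this set. Choose it so that $\Gamma_v\cap\operatorname{supp}\psi$ lies in finitely many subarcs of total length less than $\delta$.

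Let $f=\psi v$. By (4), Cauchy–Schwarz, and the periodicity of $\omega$,

$$E_N\big[\omega|Y^f|^2\big]\le N\sum_{q\in\mathbb Z^2}\omega(q/N)|\hat f(q)|^2=N\sum_h\|f(\cdot+h)-f\|^2_{L^2(\mathbb T_1)},$$

where $h$ runs over $(1/N,0)$ and $(0,1/N)$. For large $N$, the points within $1/N$ of the chosen subarcs have area $O(\delta/N)$. Elsewhere, the differences are $O_\psi(1/N)$. The right side is therefore at most $C\delta+o(1)$, with $C$ independent of $\psi$.

The contrast of $v-f$ is supported where the curvature is bounded below. Equation (5) and van der Corput's lemma [18, Ch. VIII] bound the transform of $v-f$ by $C_\psi|q|^{-3/2}$, uniformly in direction. Since $|w_l|\le C\prod_i(1+|l_i|)^{-1}$, (4) gives

$$\omega|Y^{v-f}|^2\le C_\psi/|\xi|\qquad(\xi\ne0).$$

The left side vanishes at $\xi=0$, so its $3/2$ moments on $\Lambda_N$ are bounded. As $\delta$ is arbitrary, uniform integrability follows.

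Regard both scenes as drawn on $\Gamma_u\cup\Gamma_v$, subdivided at the common points. Propositions 2 and 3 apply, with

$$\Psi^i=(e(\xi_i)-1)\,|Z^v|\,\frac{Z^u}{|Z^u|}.$$

The total limiting mass is $\int\omega\|a^v\|^2d\xi$, which is finite and positive.

The two scenes use disjoint sets of channels, so $Z^u$ and $Z^v$ are independent at fixed $\xi$. Rotating only the phases of $u$ shows that a Fourier coefficient of $\Psi^i$ vanishes unless its indices over the channels of $u$ sum to one. Each contributing $n$ is thus either a ghost or a vector $1_\alpha$ belonging to $u$.

The ghosts miss both edge sets by (G2). The points $y_\alpha$ of $u$ miss $\Gamma_v$ for almost every $\xi$. Hence $\Gamma_v$ has limiting mass zero.

Let $b_{1_\alpha}$ be the coefficients of $Z^u/|Z^u|$. By independence, (9), and (15), the limiting mass of $\Gamma_u$ is

$$\int_B\omega\,(E|Z^v|)^2\sum_\alpha|b_{1_\alpha}|^2\,d\xi\ \ge\ \frac\pi4\cdot\frac\pi4\int_B\omega\|a^v\|^2\,d\xi .$$

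Proposition 3 converts these masses into the stated shares. □

## 4 Conclusion

For generic piecewise smooth scenes with a curved edge, we found the high-resolution limit of the signature saliency map and identified exactly which scenes the signature distinguishes. The energy fraction $2/\pi$, which arises in [1] from Gaussian foregrounds, is also the sharp lower bound for these deterministic scenes. The same analysis proves that edges follow the phase in the experiments of Oppenheim and Lim.

The results are asymptotic and give no rate, so they make no numerical prediction at the $64\times48$ resolution used in [1]. They do not model fine texture or human fixations. They also require low noise. By (1) and Proposition 2, white Gaussian noise of standard deviation $\sigma$ determines all but a vanishing fraction of the bits once $\sigma\sqrt N\to\infty$. By Proposition 5, it has no effect on the limit when $\sigma\sqrt N\to0$.
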